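# How many bits does a MixFlow need? A square-root law for Laplace momentum with random shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating the density of a mixed variational flow (MixFlow) requires running a long deterministic orbit backwards. This work determines the precision needed to run a Hamiltonian MixFlow with Laplace momentum forwards and backwards for $N$ steps. We consider targets with a bounded log-density Hessian and a finite moment of some positive order, a fixed integration time, leapfrog step size $\epsilon$, independent uniform refreshment shifts, and $N\le c\epsilon^{-2}$. With high probability, $O(\sqrt N+\log(1/\epsilon))$ bits suffice, even under adversarial rounding. Order $\sqrt N$ bits are necessary to reproduce the positions for every correlated Gaussian target, and for every non-product target when the integration time is short. Product targets need only $O(\log(1/\epsilon))$ bits, and a modified refreshment achieves this for every target in the class. Both logarithmic bounds also hold for arbitrary deterministic shifts when $N\le c/\epsilon$.

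## 1 Introduction

A MixFlow (Xu, Chen and Campbell, 2023) averages the pushforwards of a reference distribution under repeated applications of an invertible map. In the Hamiltonian version, the map alternates leapfrog integration with a deterministic momentum refreshment. Density evaluation retraces hundreds or thousands of these steps, and the authors name the resulting numerical instability as a main limitation of the method.

Their experiments contain an unexplained observation. With Gaussian momentum, the computed orbit loses all accuracy after about a hundred steps. With Laplace momentum it can be inverted for considerably longer, so they use Laplace momentum throughout. They suggest that rounding in the tail of the normal CDF may be responsible. Later work treats variational flows as chaotic systems, whose errors grow exponentially and whose precision must therefore grow linearly with the flow length (Xu and Campbell, 2023).

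We ask whether the Laplace flow is chaotic in this sense at all. *How many bits does it need for $N$ steps?* The answers below concern targets with a bounded log-density Hessian and a finite moment of some positive order. Unless stated otherwise, the shifts are independent and uniform, the integration time is fixed, and $N\le c\epsilon^{-2}$.

**The first contribution** is a square-root law. With high probability, $O(\sqrt N+\log(1/\epsilon))$ bits suffice (Theorem 4.2). If two coordinates interact throughout a cube of side four times the integration time, then order $\sqrt N$ bits are necessary for any implementation that reproduces the positions (Theorem 4.3). Neither bound assumes ergodicity or mixing.

**The second contribution** is an account of the mechanism. Each momentum coordinate amplifies errors by the exponential of the work it has done. For product targets this work telescopes, and $O(\log(1/\epsilon))$ bits suffice (Theorem 4.4). With Gaussian momentum, the exact flow is already exponentially sensitive on the standard normal target, except at resonant integration times (Proposition 4.5). The same tools show that discretization error accumulates at most like $\sqrt N$ (Theorem 4.6).

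**The third contribution** is a refreshment in which all coordinates share one auxiliary variable. It needs only $O(\log(1/\epsilon))$ bits for every target in the class (Theorem 5.1). This bound and the product bound also hold for arbitrary deterministic shifts, including the original ones, when $N\le c/\epsilon$.

**Related work.** Layerwise Lipschitz estimates bound the orbit error of a flow by a quantity exponential in its length (Behrmann et al., 2021). Xu and Campbell (2023) instead compare the computed orbit with a different, shadowing orbit. Their criterion for shadowing requires $C^2$ diffeomorphisms, whereas the Laplace leapfrog map is discontinuous. Bit-reversible integrators (Levesque and Verlet, 1993) invert a rounded map exactly, but need not follow the intended orbit. We know of no earlier sublinear precision bound, or matching lower bound, for Hamiltonian MixFlows.

Several ingredients come from elsewhere. Nishimura, Dunson and Lu (2020) note that Laplace momentum with a fixed step size confines positions to a lattice. Stored independent shifts are used by Neal (2012) and Xu and Campbell (2025). Sauer, Grebogi and Yorke (1997) model logarithmic error as a random walk when a Lyapunov exponent fluctuates about zero. Complexity of order $\sqrt N$ also occurs for random walks in random scenery (Aaronson, 2012). Our proofs use a geometric-mean reversibilization (compare Wolfer and Watanabe, 2021) and the martingale decomposition of Lyons and Zheng (1988). The refreshment in Section 5 builds on the discrete CDF update of Neal (2012) and Murray and Elliott (2012), which Diluvi et al. (2024) brought to MixFlows. A remainder variable shared between coordinates appears in flow-based compression (Zhang et al., 2021).

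## 2 Background

### 2.1 Uncorrected Hamiltonian MixFlows

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$. Let $m(\rho)=\prod_i r(\rho_i)$, let $R$ be the CDF of $r$, and put $\bar\pi(x,\rho)=\pi(x)m(\rho)$. Unless stated otherwise, $r(\rho)=\frac12e^{-|\rho|}$.

A *leg* $H$ consists of $L$ leapfrog steps
$$
\rho\leftarrow\rho-\tfrac\epsilon2\nabla U(x),\qquad x\leftarrow x+\epsilon\operatorname{sign}(\rho),\qquad \rho\leftarrow\rho-\tfrac\epsilon2\nabla U(x). \tag{1}
$$
The integration time is $\tau=L\epsilon$. The $n$th refreshment $S_n$ updates each coordinate by
$$
v\leftarrow R(\rho_i),\qquad v\leftarrow v+z_{n,i}(x_i)\bmod 1,\qquad \rho_i\leftarrow R^{-1}(v), \tag{2}
$$
and preserves $\bar\pi$. With $T_n=S_n\circ H$ and a reference density $q_0$, the MixFlow is
$$
q_N=\frac1N\sum_{n=0}^{N-1}(T_1\circ\cdots\circ T_n)\,q_0 .
$$
Its density at a point is computed from the inverse orbit of that point.

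Write $F$ for $H$ followed by the flip $\rho\mapsto-\rho$. This map is a volume-preserving involution. The *energy error* of a leg is $\Delta=\log\bar\pi-\log\bar\pi\circ H$.

### 2.2 Shifts

We consider two classes of shifts.

- **Arbitrary shifts:** the $z_{n,i}$ are any fixed measurable functions. Conditioning on the pseudotime puts the original Hamiltonian MixFlow in this class.
- **Independent shifts:** independent $\mathrm{Unif}[0,1]$ constants are added to such functions. They are drawn once and stored, so the flow remains deterministic and invertible.

Both classes are closed under reordering, so we index orbits in the forward direction:
$$
y_n=(x_n,\rho_n),\qquad y'_{n+1}=Hy_n=(x_{n+1},\rho'_{n+1}),\qquad y_{n+1}=S_{n+1}y'_{n+1}.
$$
We ignore the null set of orbits that evaluate $\operatorname{sign}(0)$ or $R^{-1}(0)$.

## 3 The precision of a flow

### 3.1 Round-off model

By (1), all positions lie in $x_0+\epsilon\mathbb Z^d$, and we store them exactly as integer offsets. The *itinerary* is the sequence of positions after each of the $NL$ leapfrog steps.

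**Definition 3.1.** A *$b$-bit round trip* starts at $y_0$, applies $T_1,\dots,T_N$, and then applies $T_N^{-1},\dots,T_1^{-1}$. An arbitrary error of size at most $2^{-b}$ is added to each coordinate of the initial momentum and to the result of each assignment to a real variable other than $x$. Errors in $v$ are added modulo 1.

The round trip is *faithful* if all its positions are exact and all its momentum coordinates are within $\epsilon^3$ of the exact ones. The *precision* $B_N$ is the infimum of the $b$ for which every $b$-bit round trip is faithful.

Errors may be chosen adaptively, and they cover inexact evaluation of $\nabla U$, $R$ and the shifts. The Jacobian of $T_n$ is $m(\rho'_n)/m(\rho_n)$. For $N\le\epsilon^{-2}$, a faithful round trip therefore gives every accumulated log-Jacobian to within $2d\epsilon$.

### 3.2 Error propagation along an orbit

A small momentum error changes no sign in (1), and hence no position, force or shift. A leg passes it on unchanged, and refreshment $n$ multiplies it by $r(\rho'_{n,i})/r(\rho_{n,i})$. Thus $\partial\rho_n/\partial\rho_0$ is diagonal, with entries $e^{Q_i(n)}$, where
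$$
Q_i(n)=\sum_{k=1}^n\big(|\rho_{k,i}|-|\rho'_{k,i}|\big).
$$
The next result turns this linearization into a bound for any target and any shifts.

**Proposition 3.2.** *Let $\Omega=\max_i\max_{k,n\le N}|Q_i(n)-Q_i(k)|$, and let $\Gamma$ be the largest of the $|\rho_{n,i}|$ and $|\rho'_{n,i}|$ for $n\le N$. Let $\gamma$ be the smallest of $\epsilon^3$, $1/(8N)$, and the moduli of the momentum coordinates whose signs are taken in (1) along the orbit. Then*
$$
B_N\le\frac{\Omega+\Gamma}{\log2}+\log_2\frac{60NL}{\gamma}.
$$

For a leg from $y=(x,\rho)$ to $(x',\rho')$, define the *work* of coordinate $i$ by $w_i(y)=|\rho_i|-|\rho_i'|$. Put $W_i(n)=\sum_{k<n}w_i(y_k)$ and $\Sigma_n=\sum_{k<n}\Delta(y_k)$. Then
$$
Q_i(n)=W_i(n)+|\rho_{n,i}|-|\rho_{0,i}|,\qquad \sum_iW_i(n)=U(x_n)-U(x_0)-\Sigma_n. \tag{3}
$$
The work $W_i$ approximates the line integral $\int\partial_iU\,dx_i$. The total work telescopes up to the energy error, but a single coordinate can gain or lose work each time the position goes round a loop.

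## 4 Guarantees for Hamiltonian MixFlows

All proofs are in Appendix A.

**Assumption 4.1.** The potential $U$ is $C^2$, with $\sum_j|\partial_i\partial_jU|\le M$ for all $i$, and $\pi$ has a finite moment of some positive order.

Examples include Gaussian and Cauchy targets, logistic regression with a Gaussian prior, and Student-$t$ regression with a Cauchy prior.

Fix such a $\pi$, an integration time $\tau$, a reference density $q_0$, and a failure probability $\eta\in(0,1)$. Theorems 4.2–4.4 and 5.1 each assert that there are constants $c,C>0$, depending only on these four objects, for which the statement holds for every $\epsilon=\tau/L$. Probabilities refer to $y_0\sim q_0$ and to the shifts, if these are random.

### 4.1 The square-root law

**Theorem 4.2.** *Suppose the shifts are independent and $N\le c\epsilon^{-2}$. With probability at least $1-\eta$,*
$$
B_N\le C\big(\sqrt N+\log(1/\epsilon)\big).
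$$

The matching lower bound holds however the arithmetic is organized.

**Theorem 4.3.** *Suppose the shifts are independent and $C\le N\le c\epsilon^{-2}$. Suppose that for some $i\ne j$, the derivative $\partial_i\partial_jU$ has no zero on some closed axis-parallel cube of side $4\tau$.*

1. *Let a decoder receive $x_0$, the shifts, and a message that is any function of $y_0$ and the shifts with at most $2^{c\sqrt N}$ values. It outputs the correct itinerary with probability at most $\eta$.*
2. *With probability at least $1-\eta$, $B_N\ge c\sqrt N$.*

The cube condition holds for every $\tau$ if $\pi$ is a Gaussian with non-diagonal covariance. It holds for all sufficiently small $\tau$ whenever $\pi$ is not a product. In these cases $B_N$ is of exact order $\sqrt N$ throughout the range $\log^2(1/\epsilon)\le N\le c\epsilon^{-2}$, so $b$ bits buy order $b^2$ steps.

### 4.2 Product targets and Gaussian momentum

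**Theorem 4.4.** *Suppose $\pi$ is a product of univariate densities. Suppose either that the shifts are independent and $N\le c\epsilon^{-2}$, or that they are arbitrary and $N\le c/\epsilon$. With probability at least $1-\eta$, $B_N\le C\log(1/\epsilon)$.*

Gaussian momentum, for which $\operatorname{sign}(\rho)$ in (1) is replaced by $\rho$, behaves differently on the simplest product target.

**Proposition 4.5.** *Let $d=1$, let $\pi$ and $r$ be standard normal, and let the shifts be independent uniform constants. Suppose $\epsilon<2$ and $\alpha=L\arccos(1-\epsilon^2/2)$ satisfies $\sin2\alpha\ne0$. There is a $\lambda>0$, depending only on $\alpha$, such that almost surely*
$$
\frac1N\log\big\|\nabla(T_N\circ\cdots\circ T_1)(y_0)\big\|\to\lambda .
$$

This sensitivity belongs to the exact map, so a better implementation of the normal CDF cannot remove it.

### 4.3 Discretization error

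The argument that bounds the work also bounds the accumulated energy error. The next result does not need Assumption 4.1.

**Theorem 4.6.** *Let $r$ be any positive even density, and let $H$ be any map for which $F$ is a volume-preserving involution. Suppose the shifts are independent and $q_0(x,\rho)=q(x)m(\rho)$. Let $(X_n)$ be the position chain that starts from $\pi$ and applies $H$ with a fresh momentum at every step. Then*
$$
\mathbb E\,\mathrm{TV}(q_N,\bar\pi)\le\mathbb E\Big(1-\frac1N\sum_{n<N}\frac{q(X_n)}{\pi(X_n)}\Big)_++6\sqrt N\,\|\Delta\|_{L^2(\bar\pi)} .
$$

The first term is a Monte Carlo error for unadjusted Hamiltonian Monte Carlo. The second is the counterpart of the term linear in $N$ in Theorem 4.3 and Corollary 4.4 of Xu, Chen and Campbell (2023), which allow deterministic shifts. For Laplace momentum under Assumption 4.1 it is $O(\epsilon\sqrt N)$, so it is small precisely in our range $N\le c\epsilon^{-2}$.

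### 4.4 Discussion

Theorems 4.2 and 4.3 use the independence of the shifts. We do not prove the square-root law for the original quasi-periodic shifts, although Proposition 3.2 applies to them. The constants depend on the dimension, and Assumption 4.1 excludes the banana and funnel targets. The lower bound concerns reproduction of the orbit; it does not say that lower precision spoils statistical estimates.

## 5 Pooled momentum refreshment

By (3), a variable that responded only to the total work would be stable. We therefore move all the stretching in the refreshment onto one auxiliary variable $a\in[0,1)$.

For $k\in\mathbb Z$, put $R_k=R(k\epsilon)$ and $p_k=R_{k+1}-R_k$. Let $r_\epsilon$ equal $p_k/\epsilon$ on $[k\epsilon,(k+1)\epsilon)$, and let $m_\epsilon(\rho)=\prod_ir_\epsilon(\rho_i)$. This density is even almost everywhere, and
$$
|\log m_\epsilon-\log m|\le d\epsilon. \tag{4}
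$$
The augmented target is now $\pi\times m_\epsilon\times\mathrm{Unif}[0,1)$, and the reference is $q_0\times\mathrm{Unif}[0,1)$. The leg (1) is unchanged. The refreshment uses two shifts per coordinate and performs the following steps for $i=1,\dots,d$:

1. Set $k\leftarrow\lfloor\rho_i/\epsilon\rfloor$, $\ f\leftarrow\rho_i/\epsilon-k$, and $v\leftarrow R_k+a\,p_k$.
2. Set $v\leftarrow v+z_{n,i}(x_i)\bmod1$ and $f\leftarrow f+z'_{n,i}(x_i)\bmod1$.
3. Find $k^*$ with $R_{k^*}\le v<R_{k^*+1}$. Set $a\leftarrow(v-R_{k^*})/p_{k^*}$ and $\rho_i\leftarrow\epsilon(k^*+f)$.

Step 1 maps $r_\epsilon\times\mathrm{Unif}[0,1)$ bijectively to the uniform law of $(v,f)$ on the unit square, and step 3 is its inverse. The refreshment therefore preserves the augmented target. It costs $O(d)$ and has Jacobian $m_\epsilon(\rho'_n)/m_\epsilon(\rho_n)$. To invert it, negate the shifts and reverse the order of the coordinates.

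With independent shifts, each new momentum is a fresh draw from $m_\epsilon$. By (4) and Pinsker's inequality, the law of $(x_n,\rho_n)_{n\le N}$ is then within $O(\epsilon\sqrt N)$ in total variation of its law under (2).

We define $B_N$ as before, and also require $a$ to be accurate to $\epsilon^3$.

**Theorem 5.1.** *Use the pooled refreshment. Suppose either that the shifts are independent and $N\le c\epsilon^{-2}$, or that they are arbitrary and $N\le c/\epsilon$. With probability at least $1-\eta$, $B_N\le C\log(1/\epsilon)$.*

## 6 Conclusion

The sensitivity of a Laplace MixFlow is governed by the work of its individual coordinates. With independent shifts, and for the targets and flow lengths above, this gives a precision of order $\sqrt N$ for interacting targets and a logarithmic bound for products. Pooling the refreshment extends the logarithmic bound to the whole class. The main open question is whether the square-root law holds for quasi-periodic shifts. The pooled refreshment has not been tested numerically.

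## A Proofs

Let $P$ denote probability when $y_0\sim\bar\pi$. For any event $E$ and any $t>0$,
$$
P_{q_0}(E)\le tP(E)+q_0(q_0/\bar\pi>t).
$$
Since $\eta$ is arbitrary, it suffices to prove Theorems 4.2–4.4 and 5.1 under $P$. By (4), this reduction is uniform in $\epsilon$ for the pooled flow too. Constants $C$ may change from line to line and never depend on $\epsilon$, $N$ or the shifts.

### A.1 Proof of Proposition 3.2

Let $\delta=2^{-b}\le\gamma/(60NLe^{\Gamma+\Omega})$ and $\beta=(2L+1+4e^\Gamma)\delta\le7Le^\Gamma\delta$. The round trip contains $2N$ refreshments. After the $j$th it is at time $n_j=\min(j,2N-j)$. For each coordinate $i$, define
$$
D_0=\beta,\qquad D_{j+1}=e^{1/(2N)}\big(e^{Q_i(n_{j+1})-Q_i(n_j)}D_j+\beta\big).
$$
Unrolling the recursion gives $D_j\le e(2N+1)e^\Omega\beta<\gamma$.

We show by induction over the operations that the error in $\rho_i$ is at most $D_j$ between refreshments $j$ and $j+1$. While this holds in all coordinates, every sign is correct and every position is exact. A leg then adds at most $2L\delta$ to the error.

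Suppose refreshment $j+1$ takes the exact value $\rho$ to $\rho^*$. Then $|\rho^*|-|\rho|=Q_i(n_{j+1})-Q_i(n_j)$. The shifted CDF value has error at most $r(\rho)e^\gamma D_j+2\delta$ modulo 1. This is at most $t\,r(\rho^*)$, where
$$
t=e^\gamma e^{Q_i(n_{j+1})-Q_i(n_j)}D_j+4e^\Gamma\delta\le D_{j+1}<\gamma .
$$
For the Laplace law, $r(R^{-1}(v))=\min(v,1-v)$. Hence the computed value does not cross $0$ modulo 1, and the new momentum has error at most $t/(1-t)+\delta$.

Since $e^\gamma/(1-\gamma)\le e^{3\gamma}\le e^{1/(2N)}$, this error plus $2L\delta$ is at most $D_{j+1}$. The induction is complete, and the round trip is faithful because $\gamma\le\epsilon^3$. ∎

### A.2 One leg

Assumption 4.1 gives two tail bounds.

First, integrating $\pi(x-te_i)\ge\pi(x)e^{t\partial_iU(x)-Mt^2/2}$ over $x$ shows that $\mathbb E_\pi e^{t\partial_iU}\le e^{Mt^2/2}$. Thus $G(x)=1+\|\nabla U(x)\|_\infty$ has sub-Gaussian tails under $\pi$.

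Second, integrating $\pi(x+h)+\pi(x-h)\ge2\pi(x)e^{-M|h|^2/2}$ over $h$ shows that $\pi$ is bounded. Hölder's inequality and the moment assumption give $\int\pi^{1-t}<\infty$ for some $t>0$. Thus $|U|$ has exponential tails under $\pi$.

Let $\mathfrak m(y)$ be the smallest modulus of a momentum coordinate whose sign is taken during the leg from $y$.

**Lemma A.1.** *For $\epsilon\le1$ and either momentum density $m$ or $m_\epsilon$,*
$$
|w_i(y)|\le CG(x),\qquad|\Delta(y)|\le C\epsilon G(x),\qquad\bar\pi(\mathfrak m<\epsilon^7)\le C\epsilon^6 .
$$

*Proof.* By (4) it suffices to treat $m$. Let $x^0,\dots,x^L$ be the positions along the leg. Fix $i$ and put $g_l=\partial_iU(x^l)$. Then $|g_l-g_{l'}|\le M\epsilon|l-l'|$, so $|g_l|\le CG(x)$. This proves the first bound.

Let $\hat\rho_l$ be the $i$th momentum coordinate used to move from $x^l$ to $x^{l+1}$, and let $s_l$ be its sign. Since $\hat\rho_l=\hat\rho_{l-1}-\epsilon g_l$,
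$$
|\hat\rho_l|-|\hat\rho_{l-1}|=-\epsilon g_l\frac{s_{l-1}+s_l}2+u_l ,
$$
where $u_l=0$ if $s_l=s_{l-1}$ and $|u_l|\le\epsilon|g_l|$ otherwise. At consecutive sign changes $l<l'$, the values $g_l$ and $g_{l'}$ have opposite signs, so $|g_l|\le M\epsilon(l'-l)$. Therefore
$$
\sum_l|u_l|\le\epsilon\big(M\tau+\max_l|g_l|\big)\le C\epsilon G(x).
$$

By the trapezoid rule, $U(x^{l+1})-U(x^l)$ is the sum over coordinates of $\epsilon s_l(g_l+g_{l+1})/2$, up to $O(\epsilon^2)$. Summed over $l$, these terms cancel the main terms above, apart from boundary terms of size $O(\epsilon G(x))$. A single assignment in (1) also changes $U(x)+\|\rho\|_1$ by only $O(\epsilon G(x))$. So at every stage of the leg, $\log\bar\pi$ is within $C\epsilon G(x)$ of its initial value. This proves the second bound.

Outside a set of probability $O(\epsilon^6)$ we have $C\epsilon G(x)\le1$. There, the volume-preserving bijection from $y$ to any intermediate state changes $\bar\pi$ by a factor of at most $e$. Since $\bar\pi(|\rho_i|<\epsilon^7)\le\epsilon^7$, a union bound over the $d\tau/\epsilon$ signs proves the third bound. ∎

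### A.3 Comparison with a reversible chain

Call $\phi$ *odd* if $\phi\circ F=-\phi$. Both $\Delta$ and $w_i$ are odd.

**Lemma A.2.** *Let $r$ and $H$ be as in Theorem 4.6, and suppose $\sigma=\|\Delta\|_{L^2(\bar\pi)}\le1$. Suppose that under $P$ each momentum is a fresh draw from $m$, as it is with independent shifts. There is a law $\tilde P$ for $(y_0,\dots,y_{N-1})$ with the following properties.*

1. *It is a stationary Markov chain in which $y_n$ depends on the past only through $x_n$. Every stretch $(y_k,\dots,y_l)$ has the same law as $(Fy_l,\dots,Fy_k)$.*
2. *$\mathrm{TV}(P,\tilde P)\le\frac12\sigma\sqrt N$.*
3. *Each $y_n$ and each $y_n'$ lies in a set $E$ with probability at most $2\sqrt{\bar\pi(E)}$.*
4. *For odd $\phi$, $\ \big\|\max_{n\le N}|\sum_{k<n}\phi(y_k)|\big\|_{L^2(\tilde P)}\le5.5\sqrt N\,\|\phi\|_{L^2(\bar\pi)}$.*

*Proof.* Define
$$
A=\int\sqrt{\bar\pi\cdot(\bar\pi\circ F)},\qquad\mu=A^{-1}\sqrt{\bar\pi\cdot(\bar\pi\circ F)}=A^{-1}e^{-\Delta/2}\bar\pi .
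$$
The law $\mu$ is $F$-invariant. Since $F$ exchanges $\{\Delta>0\}$ and $\{\Delta<0\}$,
$$
1-A=\frac12\int\big(\sqrt{\bar\pi}-\sqrt{\bar\pi\circ F}\big)^2=\int_{\Delta>0}(1-e^{-\Delta/2})^2\,\bar\pi\le\frac{\sigma^2}4 .
$$
Thus $A\ge3/4$ and $\log(1/A)\le\sigma^2/3$. Under $\tilde P$, draw $y_0\sim\mu$, let $x_{n+1}$ be the position of $Fy_n$, and draw $\rho_{n+1}\sim\mu(\cdot\mid x_{n+1})$.

For $y\sim\mu$, the positions of $y$ and $Fy$ have a symmetric joint law. The position chain is therefore stationary and reversible. Given the positions, the $y_n$ are independent, and $F$ maps the conditional law of a leg from $x$ to $x'$ to that of a leg from $x'$ to $x$. This proves part 1.

Stationarity and the chain rule give
$$
\mathrm{KL}(\tilde P\|P)\le N\,\mathrm{KL}(\mu\|\bar\pi)=N\big(\log(1/A)-\tfrac12\mathbb E_\mu\Delta\big)=N\log(1/A),
$$
because $\Delta$ is odd. Pinsker's inequality gives part 2.

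Cauchy–Schwarz gives $\mu(E)\le A^{-1}\sqrt{\bar\pi(E)}$. Since $y_n'$ is the flip of $Fy_{n-1}$ and $\bar\pi$ is flip-invariant, part 3 follows.

For part 4, put $\psi(x)=\mathbb E_\mu[\phi\mid x]$ and $Z_n=\sum_{k<n}(\phi(y_k)-\psi(x_k))$. This is a martingale. Let $Z^*_n$ be the same functional of the reversed path $(Fy_{N-1},\dots,Fy_0)$. Oddness gives
$$
2\sum_{k<n}\phi(y_k)=Z_n-Z_N^*+Z^*_{N-n}+\psi(x_0)-\psi(x_n).
$$
By Doob's inequality, $\max|Z_n|$ and $\max|Z_n^*|$ have norm at most $2\sqrt N\|\phi\|_{L^2(\mu)}$. The norm of $\max|\psi(x_n)|$ is at most $\sqrt{N+1}\,\|\phi\|_{L^2(\mu)}$. Hence the left side of part 4 is at most $(3+\sqrt2)\sqrt N\|\phi\|_{L^2(\mu)}$.

Finally, $\mu\le(\bar\pi+\bar\pi\circ F)/(2A)$ and $\phi^2$ is $F$-invariant. So $\|\phi\|^2_{L^2(\mu)}\le\frac43\|\phi\|_{L^2(\bar\pi)}^2$, which proves part 4. ∎

Put $\zeta=\epsilon\sqrt N$ for independent shifts and $\zeta=\epsilon N$ for arbitrary shifts. The ranges of $N$ in the theorems say that $\zeta$ is small. In both cases $\epsilon\le\zeta$, and $\zeta\le1$ implies $N\le\epsilon^{-2}$.

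**Lemma A.3.** *Use either refreshment and either class of shifts, and let $\zeta$ be sufficiently small. Let $E_0,\dots,E_N$ be sets of pairs $(x,\rho)$ with $\bar\pi(E_n)=O(\epsilon^6)$ uniformly. For arbitrary shifts they may also involve $a$. With $P$-probability $1-O(\zeta)$, for all $n\le N$,*
$$
y_n,y_n'\notin E_n,\qquad|\Sigma_n|\le1,\qquad\mathfrak m(y_n)\ge\epsilon^7,
$$
*and $|U(x_n)|$, $\|\rho_n\|_\infty$ and $\|\rho'_n\|_\infty$ are at most $C\log(1/\epsilon)$.*

*Proof.* By Lemma A.1 and the tail bounds, the conditions on $\mathfrak m$, $U$ and the momenta can be absorbed into the $E_n$. It suffices to find a measure $\tilde P$ such that

- $P(E)\le\tilde P(E)+C\zeta$ for all orbit events $E$;
- part 3 of Lemma A.2 holds;
- $\int\max_n|\Sigma_n|\,d\tilde P\le C\zeta$.

Indeed, the union bound over the $E_n$ then costs $O(N\epsilon^3)=O(\zeta)$, and Markov's inequality handles $\Sigma_n$.

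For independent shifts, use Lemma A.2 with $N+1$ legs, noting that $\sigma\le C\epsilon$ by Lemma A.1.

For arbitrary shifts, let $\tilde P$ have density $\prod_{n<N}\min(1,e^{-\Delta(y_n)})$ with respect to $P$. The map $H$ pushes $e^{-\Delta}\bar\pi$ forward to $\bar\pi$, and the refreshments preserve $\bar\pi$. By induction, after weighting by the first $n$ factors, the laws of $y_n'$ and $y_n$ are at most $\bar\pi$. Each further factor removes mass at most $\mathbb E_{\bar\pi}|\Delta|\le C\epsilon$. Likewise $\int\sum_n|\Delta(y_n)|\,d\tilde P\le CN\epsilon$. All three properties follow. ∎

### A.4 Proofs of Theorems 4.2 and 4.4

On the event of Lemma A.3, $\Gamma\le C\log(1/\epsilon)$ and $\gamma\ge\epsilon^7/8$. Proposition 3.2 and (3) then give
$$
B_N\le C\log(1/\epsilon)+C\max_i\max_{n\le N}|W_i(n)| .
$$

For Theorem 4.2, Lemma A.1 bounds $\|w_i\|_{L^2(\bar\pi)}$. By parts 2 and 4 of Lemma A.2, the maximum exceeds $t\sqrt N$ with probability at most $C/t^2+C\zeta$. Take $t$ large and $\zeta$ small.

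For Theorem 4.4, each coordinate is itself a one-dimensional flow, whose target $e^{-U_i}$ satisfies Assumption 4.1. Apply (3) and Lemma A.3 to each of these flows. With probability $1-O(\zeta)$,
$$
|W_i(n)|\le|U_i(x_{n,i})|+|U_i(x_{0,i})|+1\le C\log(1/\epsilon)
$$
for all $i$ and $n$. ∎

### A.5 Proof of Theorem 4.3

We obtain a fixed multiple of $\eta$ as the failure probability, which suffices. Let $\tilde P$ be as in Lemma A.2. Let $\mathcal C$ be the cube, and put $\kappa=\tau^2\min_{\mathcal C}|\partial_i\partial_jU|>0$. Choose a ball $K$ with $4\sqrt{\pi(K^c)}\le\eta$.

**Step 1: loops that do work.** Let $s\in\{\pm1\}^d$. Suppose each $s_l\rho_l$ exceeds $\tau$ times the supremum of $\|\nabla U\|_\infty$ within sup-distance $\tau$ of $x$. Then no sign changes during the leg, which moves straight to $x+\tau s$. Its work $w_i$ is the trapezoid sum for $\int\partial_iU\,dx_i$ along that segment, and differs from the integral by $O(\epsilon)$.

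Two straight legs can produce any of the displacements $0$ and $\pm2\tau e_l$. Take $s=(1,\dots,1)$ and $s'=s-2e_j$. The parallelogram spanned by $\tau s$ and $\tau s'$ fits in a cube of side $2\tau$. Every coset of $2\tau\mathbb Z^d$ therefore contains a base point $\bar x$ for which this parallelogram lies in $\mathcal C$.

Consequently there is a $k$ such that, from every $x\in K$, some $k$ straight legs travel to such an $\bar x$, go round the parallelogram, and retrace their way to $x$. By Stokes' theorem, the line integral along this closed path is
$$
2\int_0^\tau\!\!\int_0^\tau\partial_i\partial_jU(\bar x+ts+t's')\,dt\,dt',
$$
which has modulus at least $2\kappa$. For small $\epsilon$, the work of coordinate $i$ along the path has modulus at least $\kappa$. These paths stay in a bounded set. Under $P$, given its starting position, each is therefore followed with probability at least some $p_*>0$ that does not depend on $\epsilon$.

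**Step 2: there are many loops.** Divide the legs into $n=\lfloor N/k\rfloor$ blocks of length $k$ and a remainder. Call a block *good* if it ends at its starting position and its work in coordinate $i$ has modulus at least $\kappa$. Let $J$ be the number of good blocks.

By part 3 of Lemma A.2 and Markov's inequality, at least half the blocks start in $K$, with $\tilde P$-probability at least $1-\eta$. Under $P$, each such block is good with conditional probability at least $p_*$ given the past. The difference between $J$ and the sum of the conditional probabilities of being good is a martingale, with variance at most $n/4$. Chebyshev's inequality and part 2 of Lemma A.2 give
$$
\tilde P(J<p_*n/4)\le\eta+\frac4{p_*^2n}+C\zeta\le2\eta
$$
for large $N$ and small $\zeta$.

**Step 3: some coordinate does large positive work.** Under $\tilde P$, the blocks are independent given their endpoint positions. Reversing a closed block preserves its conditional law and negates its work.

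Condition on the endpoints, on the works of the remainder and the non-closed blocks, and on the moduli of the works of the closed blocks. The signs of the works of the good blocks are then independent and uniform.

Erdős (1945) proved that a sum of $J$ numbers of modulus at least $\kappa$, with independent uniform signs, falls in a given open interval of length $2\kappa$ with probability at most $\binom J{\lfloor J/2\rfloor}2^{-J}\le J^{-1/2}$. Hence
$$
\tilde P\big(|W_i(N)|\le t\big)\le2\eta+(t/\kappa+2)(p_*n/4)^{-1/2}\le3\eta
$$
for $t=c_1\sqrt N$, with $c_1$ small and $N$ large.

By (3) and parts 3 and 4 of Lemma A.2, the sum $\sum_lW_l(N)$ is bounded in $\tilde P$-probability, uniformly in $N$ and $\epsilon$. If its modulus is at most $t/2$ and $|W_i(N)|>t$, then some $W_l(N)$ is at least $t/(2d)$. Put $h=t/(4d)$ and return to $P$. For large $N$ and small $\zeta$,
$$
P\Big(\max_lW_l(N)\ge2h\Big)\ge1-5\eta. \tag{5}
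$$

**Step 4: large work forces a small cell.** Condition on $x_0$ and the shifts. The vector $v_0=(R(\rho_{0,l}))_l$ is uniform on $(0,1)^d$. The *cell* of an itinerary is the set of $v_0$ that produce it.

An itinerary prescribes every force and every shift. It thereby defines, for each $l$, an injective piecewise $C^1$ map $v_{0,l}\mapsto R(\rho_{N,l})$ into $(0,1)$. A point belongs to the cell exactly when the momenta produced by these prescribed updates have the prescribed signs. Each such condition involves one coordinate, so the cell is a product $\prod_lI_l$.

In CDF coordinates, a leg has derivative $e^{w_l}$ and a refreshment has derivative 1. On the cell, the $l$th map therefore has derivative $e^{W_l(N)}$, and
$$
\int_{I_l}e^{W_l(N)}\,dv\le1.
$$
If the cell has volume at least $e^{-h}$, then $|I_l|\ge e^{-h}$. Markov's inequality then bounds the conditional probability of $W_l(N)\ge2h$, given the cell, by $e^{-h}$. With (5), this gives
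$$
P\big(\text{the cell of }v_0\text{ has volume at least }e^{-h}\big)\le5\eta+de^{-h}.
$$

**Step 5: counting.** Given $x_0$ and the shifts, a decoder with at most $e^{h/2}$ messages can output at most $e^{h/2}$ itineraries. Its success probability is thus at most $5\eta+de^{-h}+e^{-h/2}$. This is at most $6\eta$ for large $N$, which proves part 1.

For part 2, round $\rho_0$ to the grid $2^{-b}\mathbb Z^d$ and then compute exactly. This is a $b$-bit round trip, so it produces the correct itinerary if $B_N<b$. On an event of probability $1-\eta$, the rounded momentum takes at most $(C2^b)^d$ values. For $b=h/(4d)$ and large $N$, this number is at most $e^{h/2}$. Hence $P(B_N<b)\le7\eta$. ∎

### A.6 Proof of Proposition 4.5

We use the following criterion (Ledrappier, 1986; it goes back to Virtser, Guivarc'h and Royer). Let $(Y_n)$ be a stationary ergodic Markov chain on a standard Borel space. Let $\Phi$ be a measurable map into $SL_2(\mathbb R)$ with $\mathbb E\log\|\Phi(Y_0)\|<\infty$. If the products $\Phi(Y_{N-1})\cdots\Phi(Y_0)$ have top Lyapunov exponent zero, then there is a measurable family of probability measures $\nu_y$ on the projective line with $\Phi(Y_0)\nu_{Y_0}=\nu_{Y_1}$ almost surely.

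Put $\xi=x\sqrt{1-\epsilon^2/4}$. In the coordinates $(\xi,\rho)$, a leg is the rotation
$$
\xi'=\xi\cos\alpha+\rho\sin\alpha,\qquad\rho'=-\xi\sin\alpha+\rho\cos\alpha .
$$
So $(\xi_n)$ is an ergodic Gaussian autoregression. By absolute continuity we may start it in stationarity.

Let $\omega=e^{-(\xi^2+\rho^2)/2}$, and write tangent vectors as $(d\xi,\omega\,d\rho)$. A refreshment acts on these as the identity, and a leg acts as
$$
\Phi(\omega)=\begin{pmatrix}\cos\alpha&\omega^{-1}\sin\alpha\\-\omega\sin\alpha&\cos\alpha\end{pmatrix},\qquad
\omega=\exp\Big(-\frac{\xi^2-2\xi\xi'\cos\alpha+\xi'^2}{2\sin^2\alpha}\Big).
$$
Since $\log\omega$ is integrable, the limit $\lambda\ge0$ exists and is unaffected by the change of coordinates. It depends only on $\alpha$.

Suppose $\lambda=0$, and apply the criterion to $Y_n=(\xi_n,\xi_{n+1})$. The triple $(\xi_0,\xi_1,\xi_2)$ has a positive density, and $\Phi(Y_0)\nu_{Y_0}$ does not involve $\xi_2$. Hence $\nu_{(\xi,\xi')}=\nu_\xi$ and $\Phi(\omega)\nu_\xi=\nu_{\xi'}$ for almost every $(\xi,\xi')$.

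Because $\omega$ is symmetric in $(\xi,\xi')$, we also have $\Phi(\omega)^2\nu_\xi=\nu_\xi$. For almost every $\xi$, this holds along a sequence $\omega\to0$. The matrix $\Phi(\omega)^2$ has the same form as $\Phi(\omega)$, with angle $2\alpha$. Since $\sin2\alpha\neq0$, it sends every direction towards a coordinate axis as $\omega\to0$.

So almost every $\nu_\xi$ is carried by the two axes. But all entries of $\Phi(\omega)$ are nonzero, so it maps neither axis to an axis. This contradicts $\Phi(\omega)\nu_\xi=\nu_{\xi'}$. ∎

### A.7 Proof of Theorem 4.6

We may assume $\sigma=\|\Delta\|_{L^2(\bar\pi)}\le1$. Draw $y\sim\bar\pi$, and let $y_n$ be the flip of $S_{n+1}^{-1}T_n^{-1}\cdots T_1^{-1}y$. Since $F$ is an involution, $T_{n+1}^{-1}\cdots T_1^{-1}y=Fy_n$. Each inverse refreshment supplies a fresh momentum, so $(y_n)$ has law $P$.

The refreshments preserve $\bar\pi$ and the legs preserve volume. A change of variables therefore gives
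$$
\frac{q_N}{\bar\pi}(y)=\frac1N\sum_{n<N}\frac{q(x_n)}{\pi(x_n)}e^{-\Sigma_n}\ \ge\ e^{-\max_n|\Sigma_n|}\,\frac1N\sum_{n<N}\frac{q(x_n)}{\pi(x_n)}.
$$
We have $\mathrm{TV}(q_N,\bar\pi)=\mathbb E_{\bar\pi}(1-q_N/\bar\pi)_+$. Moreover, $(1-st)_+\le(1-s)_++(1-t)$ for $s\ge0$ and $t\in[0,1]$. So the expected distance exceeds the first term of the theorem by at most $\mathbb E\min(1,\max_n|\Sigma_n|)$. By parts 2 and 4 of Lemma A.2, this is at most $(\frac12+5.5)\sigma\sqrt N$. ∎

### A.8 Proof of Theorem 5.1

**Margins.** With probability $1-O(\zeta)$, the conclusions of Lemma A.3 hold and every exact value of $f$ and $a$ is at least $\epsilon^6$ from $0$ and from $1$. To see this, treat the two variables separately.

The values of $f$ are the fractional parts of $\rho'_{n,i}/\epsilon$ and $\rho_{n,i}/\epsilon$. These are uniform under $\bar\pi$, so the condition can be included in the sets $E_n$.

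With arbitrary shifts, each value of $a$ during refreshment $n$ is a fixed function of the incoming state and is uniform under $\bar\pi$, so the same argument applies. With independent shifts, each value of $a$ is uniform under $P$, and a union bound applies directly.

We work on this event. Every $p_k$ that occurs on it is at least $\epsilon^{C}$.

**Growth of errors.** Let $\delta=2^{-b}$. The discrete decisions in a round trip are the signs, the indices $k$ and $k^*$, and the reduction of $f$ modulo 1. Suppose they have all been correct so far.

Then every update of $\rho_i$ has been a translation by the correct amount, up to rounding. Its error is therefore at most $CNL\delta$. Every update of $a$ multiplies its error by $p_k/p_{k^*}$ and adds at most $C\delta/p_{k^*}$.

The product of these multipliers over the first $n$ refreshments has logarithm
$$
\sum_{l=1}^n\log\frac{m_\epsilon(\rho'_l)}{m_\epsilon(\rho_l)}=\log\bar\pi(y_0)-\log\bar\pi(y_n)-\Sigma_n=O(\log(1/\epsilon)).
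$$
Stopping partway through a refreshment changes this by $O(\log(1/\epsilon))$. Inverse steps contribute the reciprocal multipliers. Any product of consecutive multipliers in the round trip is thus a ratio of two such partial products, and is at most $\epsilon^{-C}$.

Since $N\le\epsilon^{-2}$ and $L=\tau/\epsilon$, there is a constant $C_1$ such that all errors in $\rho_i$, $f$, $a$ and $v/p_{k^*}$ are at most $\epsilon^{-C_1}\delta$.

**Conclusion.** If $\delta<\epsilon^{C_1+7}$, these errors are smaller than all the margins, so the next discrete decision is also correct. By induction the round trip is faithful. Hence $B_N\le(C_1+7)\log_2(1/\epsilon)$. ∎
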